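\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\law}{\mathrm{law}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Div}{\operatorname{div}}
\newcommand{\ode}{\mathrm{ode}}
\newcommand{\lc}{\mathrm{lc}}
\newcommand{\sde}{\mathrm{sde}}

\title{Phase-Space Coupling: A Short Proof of the\\ Wasserstein Error Formula for Langevin Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A flow model can be sampled stochastically by an Euler--Maruyama step of the reverse SDE, or by an Euler step of the ODE followed by a Langevin correction. The main theorem of \citet{guo2026} gives the exact $h^2$ coefficient of the Wasserstein error of each step, and hence a criterion for the second to be more accurate. Its proof expands both steps against test functions and then passes to Wasserstein distance through a lemma that fails in general. We give a short and complete proof under the same hypotheses. We move the sample and its Gaussian noise together along an explicit ODE that preserves their joint law. The chain rule then writes either step as an exact sample plus a gradient displacement of order $h^2$, and expanding one square shows that this coupling is asymptotically optimal. The proof needs no weak expansion, diffusion generator or calculus on Wasserstein space.
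\end{abstract}

\section{Introduction}

Flow models generate data by integrating an ordinary differential equation (ODE) \citep{liu2022,lipman2022}. Fine-tuning them by reinforcement learning calls for random transitions, which Flow-GRPO \citep{liu2025} obtains by discretizing a stochastic differential equation (SDE). LC-GRPO \citep{guo2026} keeps the ODE step and appends one Langevin step. The main theorem of that paper (Theorem~4 there, stated informally as Theorem~2) compares the two choices by computing the $W_2$ error of one step of size $h$ up to $o(h^2)$.

The difficulty is that the usual coupling is too coarse. A Langevin step and the diffusion driven by the same Brownian motion differ by order $h^{3/2}$, which hides the term of interest. \citet{guo2026} therefore work with test functions. They expand to fourth order in the noise, subtract the square of the Langevin generator, and integrate by parts. A lemma based on Otto calculus then converts the result into a statement about $W_2$. However, the upper bound in that lemma assumes that two laws with the same weak expansion are $o(h^2)$ apart in $W_2$, and this can fail (Sec.~\ref{sec:examples}). That route thus needs a transport estimate in addition to its computations.

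We show that one explicit coupling replaces all of these steps. Our contributions are the following.
\begin{enumerate}
\item We give an exact identity that couples a Langevin step to its target (Lemma~\ref{lem:coupling}). It is verified by computing one divergence and one derivative.
\item We deduce the full comparison theorem: both error formulas, for every Langevin step size $\epsilon\le\Lambda h$, and the strict inequality (Theorem~\ref{thm:main}). No convexity or global Lipschitz condition is used.
\item The other theorem of \citet{guo2026}, that the correction improves an inexact Euler step, follows in a few lines from a cruder version of the coupling (Theorem~\ref{thm:improve}).
\end{enumerate}

\section{Related Work}

\paragraph{Local Error of Flow Samplers.}
Langevin correctors for generative models go back to \citet{song2020}. The theorems proved here, including the form of the error coefficients, are due to \citet{guo2026}, and we know of no other proof of their comparison theorem. We retain their Taylor expansions of the velocity and score along the flow, and their final comparison of norms. For deterministic solvers, \citet{obzherin2026a,obzherin2026b} identify the local $W_2$ coefficient with the gradient part of the local error. The underlying principle, that gradient displacements are optimal to first order, is classical \citep{otto2001,ambrosio2005}. Our lower bound is an elementary instance of it and, like that of \citet{guo2026}, tests against a potential of the error field.

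\paragraph{Wasserstein Bounds for Langevin Discretizations.}
Synchronous coupling is the standard tool for bounding the bias of unadjusted Langevin and Hamiltonian samplers \citep{durmus2024,pedrotti2026}. \citet{alfonsi2015} use optimal transport to compare the marginals of a diffusion and its Euler scheme. \citet{chen2026} estimate $W_2$ after Gaussian convolution by integrating by parts in both the perturbation and the noise, and our flow can be viewed as a pathwise form of such a double integration by parts. These results are upper bounds, whereas the comparison needs exact coefficients.

\paragraph{Measure-Preserving Dynamics.}
It is well known that a Langevin step is the position update of one leapfrog step of Hamiltonian dynamics \citep{neal2011}. Our ODE belongs to the family of density-preserving dynamics built from skew-symmetric matrix fields by \citet{ma2015}. Adjusting an ODE to track a numerical scheme is the idea of modified equations \citep{hairer2006}. What we add is the particular choice of dynamics and the identity it yields.

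\section{Preliminaries}\label{sec:prelim}

\paragraph{Flow Matching.}
We work in the model of \citet{guo2026}. Let the data $X_0$ and the noise $X_1\sim\N(0,I_d)$ be independent, and let $p_u$ be the density of $X_u=(1-u)X_0+uX_1$. The velocity $v_u(y)=\E[X_1-X_0\mid X_u=y]$ and the score $s_u=\nabla\log p_u$ are related by Tweedie's formula \citep{efron2011}:
\begin{equation}\label{eq:tweedie}
u\,s_u(y)=-y-(1-u)\,v_u(y).
\end{equation}
The probability flow $\mathrm{d}x_u=v_u(x_u)\dd u$ has marginals $p_u$. Define
\[
\dot v_u=\partial_uv_u+\nabla v_u\,v_u,\qquad
\dot s_u=\partial_us_u+\nabla s_u\,v_u,\qquad
G_u=\nabla\big(\tfrac12|s_u|^2+\Delta\log p_u\big).
\]
Thus $\dot v_u(x_u)$ and $\dot s_u(x_u)$ are the derivatives of $v_u(x_u)$ and $s_u(x_u)$ in $u$.

\paragraph{One Sampling Step.}
Fix $t\in(0,1]$ and $\sigma>0$, and put $r=t-h$. For independent $x\sim p_t$ and $\xi\sim\N(0,I_d)$, the Euler step is $x_\ode=x-hv_t(x)$, and the two stochastic steps are
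\begin{equation}\label{eq:steps}
x_\lc=x_\ode+\epsilon\,s_r(x_\ode)+\sqrt{2\epsilon}\,\xi,\qquad
x_\sde=x_\ode+\tfrac{\sigma^2h}{2}\,s_t(x)+\sigma\sqrt h\,\xi .
\end{equation}
Their errors will be described by the fields
\begin{equation}\label{eq:fields}
A_\lc=\dot v_t-(\epsilon/h)^2G_t,\qquad
A_\sde=\dot v_t-\sigma^2\dot s_t-\tfrac{\sigma^4}{4}G_t .
\end{equation}

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm, $\|Y\|=(\E|Y|^2)^{1/2}$ for random vectors, and $\|\cdot\|_{p_t}$, $\langle\cdot,\cdot\rangle_{p_t}$ for the norm and inner product of $L^2(p_t)$. For random vectors, $O(\cdot)$ and $o(\cdot)$ refer to $\|\cdot\|$ as $h\to0$. The standard Gaussian density is $\gamma$.

\section{Method}\label{sec:method}

This section explains how the coupling is chosen. Let $p$ be a density with score $s$, and put $H=\nabla s$ and $G=\nabla(\frac12|s|^2+\Delta\log p)$.

\paragraph{Turning the Step Size Down to Zero.}
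A Langevin step from $z\sim p$ is $z+\delta\xi+\frac{\delta^2}{2}s(z)$, where $\delta=\sqrt{2\epsilon}$. To couple it to $p$, we lower the parameter from $\delta$ to $0$ and follow
\begin{equation}\label{eq:Y}
Y_a=z_a+a\,\xi_a+\tfrac{a^2}{2}s(z_a),\qquad (z_\delta,\xi_\delta)=(z,\xi).
\end{equation}
The pair $(z_a,\xi_a)$ may move in any way that preserves its law $p\otimes\gamma$, for then $Y_0=z_0$ has law $p$. The aim is to keep $Y_a$ nearly still.

\paragraph{Cancelling the Noise.}
Hamiltonian dynamics, $z_a'=-\xi_a$ and $\xi_a'=-s(z_a)$, gives $Y_a'=-\frac{a^2}{2}H(z_a)\xi_a$, which integrates to order $\epsilon^{3/2}$. This term arises because $z_a'$ enters $Y_a'$ multiplied by $I+\frac{a^2}{2}H$. We compensate with the approximate inverse $I-\frac{a^2}{2}H$, and adjust the second equation so that the law is still preserved:
\begin{equation}\label{eq:flow}
z_a'=-\big(I-\tfrac{a^2}{2}H(z_a)\big)\xi_a,\qquad
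\xi_a'=-\big(s(z_a)-\tfrac{a^2}{2}G(z_a)\big).
\end{equation}
Now $Y_a'=\frac{a^3}{2}G(z_a)+\frac{a^4}{4}H(z_a)^2\xi_a$, whose integral is $\frac{\epsilon^2}{2}G(z)$ to leading order. Since this is a statement about random vectors, the error of the Euler step can simply be added to it. We obtain the following result, stated formally in Appx.~\ref{app:theory} and proved in Appx.~\ref{app:main}.

\begin{theorem}[Informal]
Each step in Eq.~\ref{eq:steps} equals $w-\frac{h^2}{2}A(x)+o(h^2)$, where $w$ has law exactly $p_r$ and $A$ is the corresponding field in Eq.~\ref{eq:fields}. No coupling does better at order $h^2$, so the $W_2$ error is $\frac{h^2}{2}\|A\|_{p_t}+o(h^2)$.
\end{theorem}

\section{Examples}\label{sec:examples}

The following examples are not used in the proofs.

\paragraph{A Gaussian Check.}
For $p=\N(0,1)$ we have $G(z)=z$. A Langevin step from $p$ has variance $1+\epsilon^2$, so its $W_2$ error is $\sqrt{1+\epsilon^2}-1\sim\epsilon^2/2$, as the coupling predicts.

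\paragraph{Weak Expansions Do Not Bound $W_2$.}
Let $p=\N(0,1)$, $R=\log(1/h)$ and $\mu_h=(1-h^3)p+h^3\delta_R$, with $\delta_R$ the point mass at $R$. Then $\mu_h\to p$ in $W_2$, and $\int f\dd\mu_h-\int f\dd p=o(h^2)$ for every $f$ of polynomial growth. Lemma~4 of \citet{guo2026}, applied with the zero field, would give $W_2(\mu_h,p)=o(h^2)$. But any coupling moves a mass of at least $h^3-p([R-1,\infty))\sim h^3$ by a distance of at least $1$. Hence $W_2(\mu_h,p)\ge(1-o(1))h^{3/2}$.

\paragraph{The Role of the Model.}
Both the original argument and ours need the error fields to be gradients. This holds in the model of Sec.~\ref{sec:prelim} (Lemma~\ref{lem:model}), but the formulas do not extend to arbitrary smooth flows. Take a rotating Gaussian, as in \citet{obzherin2026b}: $p_u=\N(0,I_2)$ and $v_u(y)=Jy$, with $J$ a quarter turn. Then $A_\sde(y)=-(1+\sigma^4/4)y+\sigma^2Jy$, while $x_\sde$ is centered Gaussian with covariance $(1+h^2(1+\sigma^4/4))I_2$. The term $\sigma^2Jy$ contributes nothing to the $W_2$ error.

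\section{Conclusion}

Moving the sample and the noise together reduces the comparison of Langevin correction with SDE sampling to a calculation in $L^2$. The same coupling produces the error coefficient, proves the upper bound, and gives the lower bound by orthogonality. The theorem of \citet{guo2026} therefore holds in their model under their hypotheses.

\begin{thebibliography}{99}

\bibitem[Alfonsi et~al.(2015)]{alfonsi2015}
A.~Alfonsi, B.~Jourdain, and A.~Kohatsu-Higa.
Optimal transport bounds between the time-marginals of a multidimensional diffusion and its Euler scheme.
\emph{Electronic Journal of Probability}, 20, 2015. arXiv:1405.7007.

\bibitem[Ambrosio et~al.(2005)]{ambrosio2005}
L.~Ambrosio, N.~Gigli, and G.~Savar\'e.
\emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2005.

\bibitem[Chen et~al.(2026)]{chen2026}
F.~Chen, S.~Chewi, J.~Lu, and M.~S. Zhang.
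Sharp dimensional analysis of midpoint methods for Langevin sampling. arXiv:2610.06308, 2026.

\bibitem[Durmus and Eberle(2024)]{durmus2024}
A.~Durmus and A.~Eberle.
Asymptotic bias of inexact Markov chain Monte Carlo methods in high dimension.
\emph{Annals of Applied Probability}, 34(4):3435--3468, 2024.

\bibitem[Efron(2011)]{efron2011}
B.~Efron. Tweedie's formula and selection bias.
\emph{Journal of the American Statistical Association}, 106(496):1602--1614, 2011.

\bibitem[Guo et~al.(2026)]{guo2026}
Y.~Guo, H.~Yuan, Z.~He, M.~Wang, and Z.~Ding.
LC-GRPO: Bridging train-inference gap for flow-based GRPO with Langevin correction. arXiv:2608.05600, 2026.

\bibitem[Hairer et~al.(2006)]{hairer2006}
E.~Hairer, C.~Lubich, and G.~Wanner.
\emph{Geometric Numerical Integration}. Springer, second edition, 2006.

\bibitem[Lipman et~al.(2022)]{lipman2022}
Y.~Lipman, R.~T.~Q. Chen, H.~Ben-Hamu, M.~Nickel, and M.~Le.
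Flow matching for generative modeling. arXiv:2210.02747, 2022.

\bibitem[Liu et~al.(2025)]{liu2025}
J.~Liu, G.~Liu, J.~Liang, Y.~Li, J.~Liu, X.~Wang, P.~Wan, D.~Zhang, and W.~Ouyang.
Flow-GRPO: Training flow matching models via online RL. arXiv:2505.05470, 2025.

\bibitem[Liu et~al.(2022)]{liu2022}
X.~Liu, C.~Gong, and Q.~Liu.
Flow straight and fast: Learning to generate and transfer data with rectified flow. arXiv:2209.03003, 2022.

\bibitem[Ma et~al.(2015)]{ma2015}
Y.-A. Ma, T.~Chen, and E.~B. Fox.
A complete recipe for stochastic gradient MCMC.
In \emph{Advances in Neural Information Processing Systems}, 2015.

\bibitem[Neal(2011)]{neal2011}
R.~M. Neal. MCMC using Hamiltonian dynamics.
In \emph{Handbook of Markov Chain Monte Carlo}. Chapman \& Hall/CRC, 2011.

\bibitem[Obzherin and Khrulkov(2026a)]{obzherin2026a}
E.~Obzherin and V.~Khrulkov.
Density-level backward error for low-NFE generative flows. arXiv:2610.29475, 2026.

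\bibitem[Obzherin and Khrulkov(2026b)]{obzherin2026b}
E.~Obzherin and V.~Khrulkov.
Finite-step geometry of marginal-preserving velocity fields in generative flows. arXiv:2610.37936, 2026.

\bibitem[Otto(2001)]{otto2001}
F.~Otto. The geometry of dissipative evolution equations: the porous medium equation.
\emph{Communications in Partial Differential Equations}, 26:101--174, 2001.

\bibitem[Pedrotti and Whalley(2026)]{pedrotti2026}
F.~Pedrotti and P.~A. Whalley.
Wasserstein mixing time of the unadjusted Langevin algorithm. arXiv:2608.02430, 2026.

\bibitem[Song et~al.(2020)]{song2020}
Y.~Song, J.~Sohl-Dickstein, D.~P. Kingma, A.~Kumar, S.~Ermon, and B.~Poole.
Score-based generative modeling through stochastic differential equations. arXiv:2011.13456, 2020.

\end{thebibliography}

\appendix

\section{Theoretical Analysis}\label{app:theory}

We use the setting of Sec.~\ref{sec:prelim}. The next two statements are Assumption~2 and Theorem~4 of \citet{guo2026}.

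\begin{assumption}\label{ass:reg}
For some $t_0<t$, the functions $v$ and $\log p$ belong to $C^{2,4}([t_0,t]\times\R^d)$, and on this set they and their derivatives are bounded by a polynomial in the space variable. Every moment of $p_t$ is finite.
\end{assumption}

\begin{theorem}[Comparison of the Two Steps]\label{thm:main}
Suppose Assumption~\ref{ass:reg} holds and $0\le\epsilon\le\Lambda h$ with $\Lambda$ fixed. As $h\to0$,
\begin{equation}\label{eq:errors}
\begin{aligned}
W_2\big(\law(x_\lc),p_r\big)&=\tfrac{h^2}{2}\big\|\dot v_t-(\epsilon/h)^2G_t\big\|_{p_t}+o(h^2),\\
W_2\big(\law(x_\sde),p_r\big)&=\tfrac{h^2}{2}\big\|\dot v_t-\sigma^2\dot s_t-\tfrac{\sigma^4}{4}G_t\big\|_{p_t}+o(h^2).
\end{aligned}
\end{equation}
If moreover $\epsilon=\sigma^2h/2$ and $E=\dot v_t-\frac{\sigma^4}{4}G_t$ satisfies $\langle E,\dot s_t\rangle_{p_t}<\frac{\sigma^2}{2}\|\dot s_t\|_{p_t}^2$, then the first distance is strictly smaller than the second for all sufficiently small $h$.
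\end{theorem}

We also recover their Theorem~3, which has the more restrictive conditions $\epsilon\le\alpha/L^2$ and $9/100$ in place of $9/2$. It is not needed for Theorem~\ref{thm:main}.

\begin{theorem}[Improvement over the Euler Step]\label{thm:improve}
Suppose $\log p_r\in C^2$ and $-LI\preceq\nabla^2\log p_r\preceq-\alpha I$ with $\alpha>0$. Let $x_\ode$ be any random vector independent of $\xi$ with $D=W_2(\law(x_\ode),p_r)\in(0,\infty)$. If $0<\epsilon\le1/L$ and $\epsilon<\frac92\,\alpha^2D^2/(L^2d)$, then $W_2(\law(x_\lc),p_r)<D$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
By Lemma~\ref{lem:model}, every moment of $p_u$ is bounded uniformly in $u$, and $\dot v_t,\dot s_t,G_t$ are gradients. We will repeatedly use the following fact. Suppose $\tilde x=x+o(1)$ and every moment of $\tilde x$ stays bounded. If $F$ is jointly continuous with polynomial growth, then
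\begin{equation}\label{eq:freeze}
F_u(\tilde x)=F_t(x)+o(1)\qquad\text{uniformly in }u\in[r,t],
\end{equation}
because the difference tends to zero in probability and is bounded in $L^4$. The conclusion is uniform in any further parameter in which the hypotheses on $\tilde x$ are uniform.

\emph{Step 1: The coupling.}
Let $x_u$ be the probability flow with $x_t=x$, so that $x_u=x+O(h)$ on $[r,t]$. The point $z=x_r$ has law $p_r$ and is independent of $\xi$. Apply Lemma~\ref{lem:coupling} below with $p=p_r$ and $\delta=\sqrt{2\epsilon}$, and set $w=z_0\sim p_r$. By Eq.~\ref{eq:flow}, $z_a'=O(1)$, so $z_a=x+O(\sqrt h)$ uniformly in $a$. Eqs.~\ref{eq:identity} and~\ref{eq:freeze} give
\begin{equation}\label{eq:ell}
\ell:=z+\epsilon\,s_r(z)+\sqrt{2\epsilon}\,\xi=w+\tfrac{\epsilon^2}{2}G_t(x)+o(h^2).
\end{equation}
Taylor's formula along the flow and Eq.~\ref{eq:freeze} give
\begin{align*}
x_\ode-z&=-\int_r^t(u-r)\,\dot v_u(x_u)\dd u=-\tfrac{h^2}{2}\dot v_t(x)+o(h^2),\\
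s_t(x)-s_r(z)&=\int_r^t\dot s_u(x_u)\dd u=h\,\dot s_t(x)+o(h).
\end{align*}
The first integral is also $O(h^2)$ in $L^4$. Since $\nabla s$ has polynomial growth, the mean value and Cauchy--Schwarz inequalities yield $s_r(x_\ode)-s_r(z)=O(h^2)$. Substitute these estimates into the exact relations
\[
x_\lc=\ell+(x_\ode-z)+\epsilon\big(s_r(x_\ode)-s_r(z)\big),\qquad
x_\sde=\ell+(x_\ode-z)+\epsilon\big(s_t(x)-s_r(z)\big),
\]
where for the second we take $\epsilon=\sigma^2h/2$ throughout. For $(y,A)=(x_\lc,A_\lc)$ or $(x_\sde,A_\sde)$, we obtain
\begin{equation}\label{eq:strong}
y-w=-\tfrac{h^2}{2}A(x)+o(h^2),\qquad w\sim p_r,\qquad w=x+o(1).
\end{equation}

\emph{Step 2: Optimality.}
Enlarging the probability space if necessary, let $w^*\sim p_r$ be optimally coupled to $y$. Put $e=w^*-w$, so that $\|e\|\le2\|y-w\|=O(h^2)$. Let $\nabla\phi$ be any of $\dot v_t,\dot s_t,G_t$. The function $\phi$ has polynomial growth, and $w$ and $w^*$ have the same law. Hence, by Eq.~\ref{eq:freeze},
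\[
0=\E[\phi(w^*)-\phi(w)]=\int_0^1\E\langle\nabla\phi(w+\theta e),e\rangle\dd\theta=\E\langle\nabla\phi(x),e\rangle+o(h^2).
\]
Since $A$ is a combination of these three fields with bounded coefficients, Eq.~\ref{eq:strong} gives $\E\langle y-w,e\rangle=o(h^4)$. Therefore
\[
\|y-w\|^2\;\ge\;W_2\big(\law(y),p_r\big)^2=\|y-w-e\|^2=\|y-w\|^2+\|e\|^2+o(h^4)\;\ge\;\|y-w\|^2+o(h^4).
\]
Taking square roots, $W_2(\law(y),p_r)=\|y-w\|+o(h^2)=\frac{h^2}{2}\|A\|_{p_t}+o(h^2)$. This is Eq.~\ref{eq:errors}.

When $\epsilon=\sigma^2h/2$, we have $A_\lc=E$ and $A_\sde=E-\sigma^2\dot s_t$. The last claim follows because $\|A_\sde\|_{p_t}^2-\|A_\lc\|_{p_t}^2=\sigma^4\|\dot s_t\|_{p_t}^2-2\sigma^2\langle E,\dot s_t\rangle_{p_t}$ is positive and independent of $h$.
\end{proof}

\begin{lemma}[Phase-Space Coupling]\label{lem:coupling}
Let $p$ be a density with finite moments of all orders, such that $\log p\in C^4$ has derivatives of polynomial growth. Define $s,H,G$ as in Sec.~\ref{sec:method}, and let $(z,\xi)\sim p\otimes\gamma$. Almost surely, Eq.~\ref{eq:flow} has a solution on $[0,\delta]$ with $(z_\delta,\xi_\delta)=(z,\xi)$. It satisfies $(z_a,\xi_a)\sim p\otimes\gamma$ for every $a$, and
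\begin{equation}\label{eq:identity}
z+\delta\xi+\tfrac{\delta^2}{2}s(z)=z_0+\int_0^\delta\Big(\tfrac{a^3}{2}G(z_a)+\tfrac{a^4}{4}H(z_a)^2\xi_a\Big)\dd a .
\end{equation}
\end{lemma}

\begin{proof}
Write $M=I-\frac{a^2}{2}H$ and $m=s-\frac{a^2}{2}G$, so that the vector field in Eq.~\ref{eq:flow} is $-(M\xi,m)$. It is $C^1$ and has polynomial growth. We have $\nabla p=ps$ and $\Div(pH)=p\,(Hs+\nabla\Delta\log p)=pG$, so $\Div(pM)=pm$. Since $\nabla\gamma=-\xi\gamma$,
\[
\Div_z(p\gamma\,M\xi)+\Div_\xi(p\gamma\,m)=p\gamma\,\langle m,\xi\rangle-p\gamma\,\langle\xi,m\rangle=0 .
\]
Liouville's theorem (Lemma~\ref{lem:liouville}) gives the existence of the solution and its law. For $Y_a$ as in Eq.~\ref{eq:Y}, the chain rule gives
\[
Y_a'=-\big(I+\tfrac{a^2}{2}H\big)M\xi_a+\xi_a+a(s-m)=\tfrac{a^4}{4}H^2\xi_a+\tfrac{a^3}{2}G,
\]
with all fields evaluated at $z_a$. Integrating over $[0,\delta]$ proves Eq.~\ref{eq:identity}.
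\end{proof}

\subsection{Proof of Theorem~\ref{thm:improve}}

\begin{proof}
Here the familiar comparison of leapfrog with Hamiltonian dynamics suffices. Couple $z\sim p_r$ optimally to $x_\ode$, with the pair independent of $\xi$, and let $\delta=\sqrt{2\epsilon}$. Define $Y_a$ by Eq.~\ref{eq:Y} with $z_a'=-\xi_a$ and $\xi_a'=-s_r(z_a)$. This field is $C^1$ with linear growth, and $p_r$ has sub-Gaussian tails. The preceding computation with $M=I$ and $m=s_r$ therefore gives $(z_a,\xi_a)\sim p_r\otimes\gamma$ and $\|Y_a'\|=\frac{a^2}{2}\|H(z_a)\xi_a\|\le\frac{a^2}{2}L\sqrt d$. The map $\mathrm{id}+\epsilon s_r$ is $(1-\alpha\epsilon)$-Lipschitz for $\epsilon\le1/L$, so
\[
W_2\big(\law(x_\lc),p_r\big)\le\|x_\lc-Y_\delta\|+\|Y_\delta-Y_0\|\le(1-\alpha\epsilon)D+\tfrac{\sqrt2}{3}L\sqrt d\,\epsilon^{3/2}<D.\qedhere
\]
\end{proof}

\subsection{Auxiliary Lemmas}

The first lemma is classical; see \citet[Prop.~8.1.8]{ambrosio2005} for a more general form. The second checks two properties of the model on which the original argument also relies.

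\begin{lemma}[Liouville]\label{lem:liouville}
Let $\rho$ be a positive $C^1$ probability density on $\R^n$. Let $b$ be a $C^1$ vector field on $[0,\delta]\times\R^n$ with $\Div(\rho b_a)=0$ and $\int_0^\delta\!\int|b_a|\rho<\infty$. Start the ODE $\zeta_a'=b_a(\zeta_a)$ with law $\rho$ at either endpoint. Then the solution almost surely exists on $[0,\delta]$, and $\zeta_a\sim\rho$ for all $a$.
\end{lemma}

\begin{proof}
By time reversal we may start at $0$. Let $\Phi_a$ be the flow map, defined on the open set $U_a$ of points whose solution exists up to time $a$. Jacobi's formula gives $\partial_a[\rho(\Phi_a)\det\nabla\Phi_a]=0$, so $\Phi_a$ carries $\rho|_{U_a}$ to $\rho|_{\Phi_a(U_a)}$. The expected length of the maximal solution is thus at most $\int_0^\delta\!\int|b_a|\rho<\infty$. A solution that blows up has infinite length, so $U_a$ has full measure, and hence so does $\Phi_a(U_a)$.
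\end{proof}

\begin{lemma}[Properties of the Model]\label{lem:model}
Under Assumption~\ref{ass:reg}, the fields $\dot v_t,\dot s_t,G_t$ are gradients, and every moment of $p_u$ is bounded uniformly in $u$.
\end{lemma}

\begin{proof}
The field $G_t$ is a gradient by definition, and $v_u$ is one for $u<1$ by Eq.~\ref{eq:tweedie}. Locally uniform limits of continuous gradient fields are gradients. Hence so are $v_t$, $\partial_tv_t$ and $\dot v_t=\partial_tv_t+\frac12\nabla|v_t|^2$. Differentiating Eq.~\ref{eq:tweedie} along the flow gives $t\dot s_t=-s_t-(1-t)\dot v_t$, again a gradient.

For the moments, it suffices to show that $X_0$ has moments of all orders. If $t<1$, this follows from $X_0=(X_t-tX_1)/(1-t)$. If $t=1$, choose $C,k\ge1$ such that $|v_u|\le CR^k$ on the ball of radius $2R$ for all $R\ge1$. For large $R$, put $\tau=1/(CR^k)$. A trajectory starting in the ball of radius $R$ stays in the ball of radius $2R$ for a time $\tau$, so $\Prob(|X_{1-\tau}|>2R)\le\Prob(|X_1|>R)$. As $\tau|X_0|\le|X_{1-\tau}|+|X_1|$, we get $\Prob(|X_0|>3CR^{k+1})\le2\,\Prob(|X_1|>R)$, which decays faster than any power of $R$.
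\end{proof}

\end{document}
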